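# Linear Versus Adaptive Rejection of Periodic Disturbances Acting on Stable Systems with Unknown Dynamics: An Exponential Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of rejecting sinusoids of known frequencies through an unknown plant when the energy of all other disturbances may grow by at most a factor $1+\varepsilon$. The plant is stable, square and discrete-time, and its order and phase are arbitrary. Only bounds on its gains at the disturbance frequencies and on the first moment of its impulse response are known. The cost is the best transient energy $\tau$, per unit disturbance power, that a deterministic controller can guarantee as $\varepsilon\to0$. With one error sensor, a fixed linear time-varying controller solves the problem without identification, excitation or a phase condition. The optimal linear cost satisfies $\sqrt\varepsilon\ln\tau\to\frac\pi2(\pi+\ln\kappa)$, where $\kappa$ is the ratio of the gain bounds. With two or more sensors, no linear controller solves the problem for $\varepsilon<1/255$. In contrast, a direct adaptive controller achieves $\tau=O(\varepsilon^{-2})$ for any fixed number of sensors, and this order is optimal.

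## I. Introduction

Disk drives, helicopter rotors and active noise control systems are all exposed to sinusoidal disturbances of known frequencies. These are commonly treated by a *plug-in* controller added to a loop that is already stable. The added controller should cancel the sinusoids, need little information about the loop, and preserve the loop's response to broadband noise.

Feedforward cancellation with a fixed model is equivalent to a linear internal model controller [2]. It needs the plant phase at each disturbance frequency to within $90^\circ$. Methods for unknown plants are therefore usually nonlinear. They include self-tuning regulators [3], adaptive harmonic steady-state control [4]–[6], and multiple-model schemes [7]. The complementary problem of a known plant and unknown frequencies in noise is treated in [8].

Our starting point is the direct adaptive scheme of Shahsavari, Pan and Horowitz [1]. Its analysis assumes a known plant order, an excitation signal, and a $90^\circ$ condition on the estimates. Those authors point out that a learned feedforward signal, once frozen, is not subject to Bode's sensitivity integral. While it learns, however, the controller is in the loop. We ask whether it can be nearly harmless from the first sample on, how long learning then takes, and whether adaptation is needed at all.

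Specifically, we require

$$\text{error energy}\ \le\ (1+\varepsilon)\times\text{noise energy}\ +\ \tau\times\text{power of the sinusoids}$$

on every horizon and for every noise sequence. The plant is stable, with $p$ inputs and $p$ outputs. Its singular values at the disturbance frequencies lie in $[1/\kappa,1]$, and the first moment of its impulse response has a known bound. For deterministic controllers, we prove that the best $\tau$ behaves as follows when $\varepsilon\to0$.

| Plant | Controller | Best $\tau$ |
|---|---|---|
| known | arbitrary | $\Theta(\varepsilon^{-1})$ |
| unknown, any $p$ | arbitrary | $\Theta(\varepsilon^{-2})$ |
| unknown, $p=1$ | linear time-varying | $\exp\left[\left(\frac\pi2(\pi+\ln\kappa)+o(1)\right)/\sqrt\varepsilon\right]$ |
| unknown, $p\ge2$ | linear time-varying | $\infty$ for $\varepsilon<1/255$ |

The first line is the classical behavior of the least mean squares (LMS) algorithm [9], [10]. To our knowledge the other three are new. With one sensor, the $90^\circ$ condition can be removed without adaptation and with an arbitrarily small waterbed effect, and adaptation gives an exponential gain in speed. With several sensors and small $\varepsilon$, a nonlinear controller is necessary.

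Comparisons between controller classes have a long history. Periodic linear compensation enlarges robustness margins [11]. Nonlinear control gives no advantage for robust stabilization under unstructured uncertainty [12], but it can help with time-varying parameters [13], [14]. Minimax adaptive control provides $\ell_2$ gain bounds for finite model sets [15] and exact values for some fully actuated state feedback problems [16], [17]. Our separation concerns time-invariant plants under output feedback. It holds against all linear time-varying controllers of any order, and its exponent is exact.

Our linear controller conjugates a signal between two passes through the plant, an idea related to time reversal in learning control [18]. The matching lower bound is a nonlinear relative of Kahan's logarithmic inequality for matrices with real spectrum [19]. The adaptive controller lets the error rotate its estimate of the control direction, in the spirit of Nussbaum [20].

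Sections II and III give the problem and the notation. Sections IV and V construct the linear and adaptive controllers. Section VI proves the lower bounds, and Section VII concludes.

## II. Problem Statement

Let $R$ be the stable system from the injection point of the plug-in control $u$ to the measured error $e$. For $k\ge0$,

$$e(k)=(Ru)(k)+r(k)+w(k),\qquad (Ru)(k)=\sum_{l=1}^{k}h_l\,u(k-l),$$

where all signals take values in $\mathbb R^p$. The sequence $w$ is arbitrary. It is the error that the original loop would show without the sinusoids, including its initial condition response. The sinusoidal disturbance is

$$r(k)=\sqrt2\,\mathrm{Re}\sum_{i=1}^n d_i\,\mathrm e^{j\omega_ik}.$$

The frequencies $0<\omega_1<\dots<\omega_n<\pi$ are known and $d=(d_1,\dots,d_n)\in\mathbb C^{np}$ is unknown. The mean power of $r$ is $|d|^2$.

Write $R(\omega)=\sum_{l\ge1}h_l\mathrm e^{-j\omega l}$, and fix $L\ge1$ and $\kappa\ge1$. The class $\mathscr R$ consists of all plants with real $h_l$ such that

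1. $\sum_{l\ge1} l\,\|h_l\|\le L$;
2. all singular values of $R(\omega_1),\dots,R(\omega_n)$ lie in $[1/\kappa,1]$.

After scaling the input, every strictly proper, exponentially stable square plant with invertible $R(\omega_i)$ belongs to such a class. It may be non-minimum phase and of any order.

A *controller* is a sequence of deterministic maps $(e(0),\dots,e(k))\mapsto u(k)$. It is *linear* if every one of these maps is linear. With $\|x\|_T^2=\sum_{k=0}^{T-1}|x(k)|^2$, the objective is

$$\|e\|_T^2\le(1+\varepsilon)\|w\|_T^2+\tau|d|^2\qquad\text{for all }T,\ w,\ d\text{ and }R\in\mathscr R. \tag{1}$$

If $w\in\ell_2$, then (1) gives $e(k)\to0$, so rejection is exact. For persistent noise, it bounds the long-run error power by $1+\varepsilon$ times the noise power.

Let $\tau_{\rm ad}(\varepsilon)$ be the infimum of $\tau$ in (1) over all controllers, and $\tau_{\rm lin}(\varepsilon)$ the infimum over linear controllers. Let $\tau_{\rm kn}(\varepsilon)$ be the infimum when the controller may depend on $R$. The infimum of the empty set is $\infty$.

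## III. Mathematical Preliminaries and Notations

Constants $C$ and the symbols $O(\cdot)$, $o(\cdot)$, $\Theta(\cdot)$ depend only on $p$, $L$, $\kappa$ and the frequencies. Limits refer to $\varepsilon\to0$. Matrix norms are spectral norms. We put

$$\eta=\frac{\varepsilon}{1+\varepsilon},\qquad\text{so that}\qquad 1-\eta=\frac1{1+\varepsilon}.$$

Spaces of complex amplitudes are regarded as real spaces with inner product $\mathrm{Re}(a^*b)$, and transposes refer to this inner product. Let $D=2np$. For $\theta\in\mathbb C^{np}\cong\mathbb R^D$, define

$$\phi(k)\theta=\sqrt2\,\mathrm{Re}\sum_i\theta_i\mathrm e^{j\omega_ik},\qquad G=\mathrm{diag}\big(R(\omega_i)\big),\qquad\theta^\star=-G^{-1}d .$$

Then $r=\phi d$, $|\theta^\star|\le\kappa|d|$, and $\phi(k)\phi(k)^T=2nI$. Summing geometric series gives, uniformly in $k\in\mathbb Z$ and $N\ge1$,

$$\sum_{l=0}^{N-1}\phi(k-l)^T\phi(k-l)=NI+O(1). \tag{2}$$

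One-sided sequences are extended by zero to negative times, and $\Delta\theta(k)=\theta(k)-\theta(k-1)$. The following is a form of the standard swapping lemma [21].

**Lemma 1.** *If $u(k)=\phi(k)\theta(k)$, then $Ru=\phi G\theta+w_t$, where $\|w_t\|_T\le\sqrt{2n}\,L\,\|\Delta\theta\|_T$.*

*Proof.* Since $\phi(k)G=\sum_{l\ge1}h_l\phi(k-l)$, we have
$$w_t(k)=\sum_{l\ge1}h_l\phi(k-l)\big(\theta(k-l)-\theta(k)\big).$$
Now use $\|\theta(\cdot-l)-\theta\|_T\le l\|\Delta\theta\|_T$. ∎

Both bounds on linear control are governed by the nondecreasing function

$$m(x)=\min_{1/\kappa\le g\le1}\Big(\frac\eta g+gx^2\Big)=
\begin{cases}\eta+x^2,&0\le x\le\sqrt\eta,\\ 2\sqrt\eta\,x,&\sqrt\eta\le x\le\kappa\sqrt\eta,\\ \kappa\eta+x^2/\kappa,&x\ge\kappa\sqrt\eta.\end{cases}$$

Integration over the three intervals gives

$$\Lambda:=\pi\int_0^\infty\frac{dx}{m(x)}=\frac{\pi}{\sqrt\eta}\Big(\frac\pi4+\frac{\ln\kappa}2+\frac\pi4\Big)=\frac{\pi(\pi+\ln\kappa)}{2\sqrt\eta}. \tag{3}$$

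## IV. Linear Control Synthesis

Throughout this section $p=1$ and $\eta$ is sufficiently small.

### A. Controller Structure

We pair each frequency $\omega_i$ with a sideband $\omega_i+\nu$, where $\nu=\eta^2$. The error is demodulated at both frequencies and passed through a real scalar filter $F$. The two results are conjugated, exchanged, and remodulated with opposite signs:

$$\begin{gathered}
\zeta_i=F\big[\mathrm e^{-j\omega_ik}e(k)\big],\qquad \zeta_i'=F\big[\mathrm e^{-j(\omega_i+\nu)k}e(k)\big],\\
u(k)=2\,\mathrm{Re}\sum_{i=1}^n\Big(\overline{\zeta_i(k)}\,\mathrm e^{j(\omega_i+\nu)k}-\overline{\zeta_i'(k)}\,\mathrm e^{j\omega_ik}\Big).
\end{gathered}\tag{4}$$

All filters start from rest, so this is a linear map between real signals.

For $x=(x_i,x_i')_{i\le n}\in\mathbb C^{2n}$, define

$$\Phi(k)x=\sqrt2\,\mathrm{Re}\sum_i\big(x_i\mathrm e^{j\omega_ik}+x_i'\mathrm e^{j(\omega_i+\nu)k}\big),\qquad Jx=\big(-\overline{x_i'},\ \overline{x_i}\big)_{i\le n}.$$

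Then (4) reads $u=\mathcal Ke$ with $\mathcal K=\Phi JF\Phi^T$.

On slowly varying amplitudes, the plant acts approximately as the map $\Gamma$ that multiplies both $x_i$ and $x_i'$ by $R(\omega_i)$. The loop matrix $W=\Gamma J$ satisfies

$$x^TWx=\sum_i\mathrm{Re}\Big(-\overline{x_i}\,R(\omega_i)\,\overline{x_i'}+\overline{x_i'}\,R(\omega_i)\,\overline{x_i}\Big)=0 .$$

On the $i$th pair of coordinates, $W$ is $|R(\omega_i)|$ times an isometry. Hence

$$W\text{ is skew-symmetric, with eigenvalues }\pm j|R(\omega_i)|. \tag{5}$$

The phase of the plant does not appear in (5). It remains to find a filter with integral action for which $|1\pm jgF|$ never falls much below one.

### B. Filter Design

We use one integrator and a bank of leaky integrators. Their poles are spaced geometrically, as in realizations of fractional order filters [22].

**Lemma 2.** *There is a function*
$$f(s)=\frac{c_\infty}{s}+\sum_{l=0}^{M-1}\frac{c_l\lambda_l}{s+\lambda_l},\qquad c_\infty,c_l>0,\quad0<\lambda_l\le1,$$
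*with the following properties.*

1. $|1\pm jgf(s)|^2\ge1-\eta+\eta^{9/8}$ *whenever* $\mathrm{Re}\,s>0$ *and* $g\in[1/\kappa,1]$.
2. $c_\infty\le1$ *and* $c_\infty+\sum_{l<M}c_l\le4\kappa$.
3. $\ln(1/c_\infty)\le(1+o(1))\Lambda$ *and* $M=O(\eta^{-3/4})$.

*Proof.* Let $\delta=\eta^{1/8}$ and $a=\delta^2$. Put $\tilde m(x)=m(x)$ for $x\le a$, and $\tilde m(x)=m(a)x/a$ for $x\ge a$. Since $a\ge\kappa\sqrt\eta$, the ratio $m(x)/x$ increases on $[a,\infty)$. Thus $\eta\le\tilde m\le m$. Also, $\tilde m$ is nondecreasing and $2a$-Lipschitz, and $\tilde m(x)\le2ax$ for $x\ge a$.

Define
$$\lambda_l=\mathrm e^{-al},\qquad x_0=0,\qquad c_l=(1-2\delta)\frac a\pi\tilde m(x_l),\qquad x_{l+1}=x_l+c_l .$$
Let $M$ be the first index with $x_M\ge3\kappa$, and set $c_\infty=a\eta\lambda_M$. Property 2 holds because $x_M=3\kappa+O(a^2)$. The Lipschitz bound gives

$$c_l\le c_{l+1}\le\mathrm e^{a^2}c_l. \tag{6}$$

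*Property 3.* By (6),
$$\int_{x_l}^{x_{l+1}}\frac{dx}{\tilde m(x)}\ge\frac{c_l}{\tilde m(x_{l+1})}\ge\mathrm e^{-a^2}(1-2\delta)\frac a\pi.$$
Summing over $l<M$ and using $m(a)\ge a^2/\kappa$ yields
$$aM\le(1+o(1))\,\pi\int_0^{4\kappa}\frac{dx}{\tilde m(x)}\le(1+o(1))\Big(\Lambda+\frac{\pi\kappa}a\ln\frac{4\kappa}a\Big)=(1+o(1))\Lambda .$$
Both claims follow, since $\ln(1/c_\infty)=aM+\ln(1/(a\eta))$.

*Property 1.* Let $\mathrm{Re}\,s>0$ and $|s|=\mathrm e^{-t}$. Let $i$ be the point of $\{0,\dots,M\}$ nearest to $\lfloor t/a\rfloor$. From $|s+\lambda|^2\ge|s|^2+\lambda^2$ we obtain

$$\Big|\mathrm{Im}\frac{\lambda_l}{s+\lambda_l}\Big|\le\frac{1}{2\cosh(t-al)},\qquad \mathrm{Re}\frac{\lambda_l}{s+\lambda_l}\ge\max\{0,\,1-\mathrm e^{al-t}\}. \tag{7}$$

For $0\le l<M$ we have $a|l-i|\le|t-al|+a$. Hence (6) and (7) give

$$2\Big|\mathrm{Im}\Big(f(s)-\frac{c_\infty}s\Big)\Big|\le c_i\,\mathrm e^{a^2}\sum_{l\in\mathbb Z}\frac{\mathrm e^{a|t-al|}}{\cosh(t-al)}\le\big(1-2\delta+O(a)\big)\tilde m(x_i). \tag{8}$$

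For the last step, note that $\mathrm e^{a|x|}/\cosh x$ has integral $\pi+O(a)$ and total variation $O(1)$. The sum is therefore $(\pi+O(a))/a$, uniformly in $t$.

Next, $\mathrm{Re}(c_\infty/s)\ge0$, and $t\ge ai$ when $i\ge1$. So (6) and (7) also give

$$|f(s)|\ge x_i-c_i\sum_{l<i}\mathrm e^{-a(i-l)}\ge x_i-\frac{c_i}a\ge x_i-\tilde m(x_i). \tag{9}$$

If $|s|<\lambda_M$, then $i=M$ and $|f(s)|\ge(1-2a)x_M\ge2\kappa$. Hence $|1\pm jgf(s)|\ge1$.

If $|s|\ge\lambda_M$, then $|c_\infty/s|\le a\eta\le a\tilde m(x_i)$. By (9) and the Lipschitz bound, $\tilde m(|f|)\ge(1-2a)\tilde m(x_i)$. Since $a=\delta^2$, (8) now implies $2|\mathrm{Im}f|\le(1-\delta)m(|f|)$. Therefore
$$|1\pm jgf|^2\ge1-(1-\delta)(\eta+g^2|f|^2)+g^2|f|^2\ge1-\eta+\delta\eta.\qquad∎$$

With $q^{-1}$ the unit delay, we complete the controller (4) by choosing

$$F=f\Big(\frac{1-q^{-1}}{\eta^4}\Big)=\frac{\beta}{1-q^{-1}}+\tilde F,\qquad\beta=\eta^4c_\infty. \tag{10}$$

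The filter $\tilde F$ is causal and stable, with $\ell_2$ gain at most $4\kappa$.

### C. Closed-Loop Analysis

**Theorem 1.** *Let $p=1$. For all sufficiently small $\varepsilon$, the linear controller (4), (10) has order $O(\varepsilon^{-3/4})$ and satisfies (1) with*
$$\tau=\eta^{-3}\beta^{-1}\le\exp\big((1+o(1))\Lambda\big).$$
*Moreover, $\|u-\phi\theta^\star\|_T\le4\kappa\|w\|_T+\sqrt\tau\,|d|$ for all $T$.*

*Proof.* The order is at most $4n(M+1)$, and the bound on $\eta^{-3}\beta^{-1}$ follows from Lemma 2.

*Step 1: an a priori estimate.* For $\sigma>0$, let
$$F_\sigma=f\big(\sigma+(1-q^{-1})/\eta^4\big),\qquad\mathcal K_\sigma=\Phi JF_\sigma\Phi^T.$$
These are bounded causal operators on $\ell_2(\mathbb Z)$. Let $\Pi$ be the ideal low-pass projection onto the band $[-\nu/3,\nu/3]$. It has a real kernel, so it commutes with $J$, $\Gamma$ and $F_\sigma$. We use three facts, all uniform in $\sigma$.

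- The $4n$ bands of half-width $\nu/3$ centered at $\pm\omega_i$ and $\pm(\omega_i+\nu)$ are disjoint modulo $2\pi$. Thus $\Phi$ is an isometry on the range of $\Pi$.
- The function $R(\omega)$ is $L$-Lipschitz. Thus $\|R\Phi x-\Phi\Gamma x\|\le2L\nu\|x\|$ for $x$ in the range of $\Pi$.
- Outside the low-pass band, the argument $s$ of $f$ satisfies $|s|\ge2\nu/(3\pi\eta^4)$. Since $|f(s)|\le4\kappa/|s|$, we have $\|F_\sigma(I-\Pi)\|=O(\eta^2)$.

Take any real $e\in\ell_2(\mathbb Z)$. Put $x=\Pi\Phi^Te$ and $e_\perp=e-\Phi x$. By the first fact, $e_\perp$ is orthogonal to the range of $\Phi\Pi$. Define
$$e_0=\Phi(I-WF_\sigma)x+e_\perp.$$
By (5), Lemma 2 and Parseval's identity,
$$\|e_0\|^2=\|(I-WF_\sigma)x\|^2+\|e_\perp\|^2\ge(1-\eta+\eta^{9/8})\|e\|^2 .$$
In particular $\|e\|\le2\|e_0\|$, and
$$\|F_\sigma x\|\le\kappa\|WF_\sigma x\|\le\kappa(\|e\|+\|e_0\|)\le3\kappa\|e_0\|.$$

By the third fact, $\|\mathcal K_\sigma e-\Phi JF_\sigma x\|=O(\eta^2)\|e\|$. By the second,
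$$\|e-R\mathcal K_\sigma e-e_0\|\le O(\eta^2)\big(\|F_\sigma x\|+\|e\|\big)=O(\eta^2)\|e_0\|.$$
For small $\eta$ we conclude that

$$\|(I-R\mathcal K_\sigma)e\|^2\ge(1-\eta+\eta^{5/4})\|e\|^2,\qquad\|\mathcal K_\sigma e\|\le4\kappa\|(I-R\mathcal K_\sigma)e\|. \tag{11}$$

*Step 2: noise gain.* We use a homotopy argument as in [23]. On one-sided $\ell_2$, the operator $I-R\mathcal K_\sigma$ is norm continuous in $\sigma>0$ and tends to $I$ as $\sigma\to\infty$. By the uniform lower bound (11), the set of $\sigma$ for which it is invertible is both open and closed. It is therefore invertible for every $\sigma>0$.

Since $R$ is strictly causal, the inverse is the causal closed-loop map. On a finite horizon, its matrix is continuous at $\sigma=0$. Hence the closed-loop map $S=(I-R\mathcal K)^{-1}$ satisfies

$$\|S\|^2\le(1-\eta+\eta^{5/4})^{-1},\qquad\|\mathcal KS\|\le4\kappa. \tag{12}$$

*Step 3: response to the sinusoids.* Choose $x^\star$ with $Jx^\star=(\theta_i^\star,0)_{i\le n}$, and let $u^\star(k)=\Phi(k)Jx^\star=\phi(k)\theta^\star$ for $k\ge0$. Lemma 1 gives $\|Ru^\star+r\|\le C|d|$.

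Let $N=\lceil1/\beta\rceil$ and $Q_k=\sum_{l=0}^{k-1}\Phi(l)^T\Phi(l)$. Geometric sums give $Q_N=NI+O(1/\nu)$. Since $N\ge\eta^{-4}$, we have $Q_N\succeq\frac N2I$. Define
$$\hat e(k)=\beta^{-1}\Phi(k)Q_N^{-1}x^\star\quad(0\le k<N),\qquad\hat e(k)=0\quad(k\ge N).$$
Then $\|\hat e\|^2=\beta^{-2}x^{\star T}Q_N^{-1}x^\star\le C|d|^2/\beta$.

Apply $\hat e$ to the controller. For $k<N$, the integrator in (10) has output $Q_{k+1}Q_N^{-1}x^\star$, whose norm is at most $C|d|$. From $k=N-1$ on, its output equals $x^\star$. Together with $\|\tilde F\|\le4\kappa$, this gives
$$\|\mathcal K\hat e-u^\star\|\le C|d|/\sqrt\beta.$$
Thus $r=-R\mathcal K\hat e+\hat r$ with $\|\hat r\|\le C|d|/\sqrt\beta$. The identity $SR\mathcal K=S-I$ holds on every finite horizon, so
$$Sr=\hat e+S(\hat r-\hat e).$$
By (12), both $\|Sr\|$ and $\|\mathcal KSr-u^\star\|$ are at most $C|d|/\sqrt\beta$.

*Step 4.* Since $e=Sw+Sr$,
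$$\|e\|_T^2\le\frac{1+\eta^2}{1-\eta+\eta^{5/4}}\|w\|_T^2+(1+\eta^{-2})\frac{C|d|^2}\beta .$$
For small $\eta$ this implies (1). The bound on $u=\mathcal KSw+\mathcal KSr$ follows from (12) and Step 3. ∎

**Remark 1.** A controller that satisfies (1) for one $\varepsilon$ satisfies it for every larger $\varepsilon$. Thus $\tau_{\rm lin}(\varepsilon)<\infty$ for all $\varepsilon>0$ when $p=1$.

## V. Adaptive Control Synthesis

The number of sensors $p$ is now arbitrary. As in [1], the control has the form $u(k)=\phi(k)\theta(k)$. We take $\theta(0)=0$ and denote the demodulated error by $y(k)=\phi(k)^Te(k)$, so that $|y(k)|^2=2n|e(k)|^2$.

### A. Error Dynamics

**Lemma 3.** *Let $\alpha=1/(8\kappa^2)$. For every sequence $\theta$ with $\theta(0)=0$ and every $T$,*

$$\begin{aligned}\|e\|_T^2-\|w\|_T^2\le{}&2\sum_{k<T}y(k)^TG\big(\theta(k)-\theta^\star\big)-\alpha\|\theta-\theta^\star\|_T^2\\&+C\big(\|e\|_T\|\Delta\theta\|_T+\|\Delta\theta\|_T^2+|d|^2\big).\end{aligned}\tag{13}$$

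*Proof.* Let $x(k)=G(\theta(k)-\theta^\star)$ for $k\ge0$. By Lemma 1, $z:=e-w=\phi x+w_t$. We have
$$\|e\|_T^2-\|w\|_T^2=2\langle e,z\rangle_T-\|z\|_T^2,\qquad\|z\|_T^2\ge\tfrac12\|\phi x\|_T^2-\|w_t\|_T^2 .$$
Fix $N$ so that the matrix in (2) is at least $\frac N2I$. Then
$$\tfrac N2|x(k)|^2\le2\sum_{l<N}|\phi(k-l)x(k-l)|^2+4n\sum_{l<N}|x(k)-x(k-l)|^2 .$$
Summing over $k<T$ gives $\|\phi x\|_T^2\ge\frac14\|x\|_T^2-2nN^2\|\Delta x\|_T^2$. Finally,
$$\|x\|_T\ge\|\theta-\theta^\star\|_T/\kappa,\qquad\|\Delta x\|_T^2\le\|\Delta\theta\|_T^2+|d|^2.$$
Combining these inequalities with the bound on $w_t$ proves (13). ∎

If $G$ is known, one can use the LMS law $\theta(k+1)=\theta(k)-\mu G^Ty(k)$ with $0<\mu\le1$. Telescoping $|\theta-\theta^\star|^2$ bounds the first term on the right of (13) by $|\theta^\star|^2/\mu+\mu\|y\|_T^2$. Also $\|\Delta\theta\|_T\le\mu\|y\|_T$. Hence
$$(1-C\mu)\|e\|_T^2\le\|w\|_T^2+C|d|^2/\mu,$$
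and $\mu=\eta/C$ gives $\tau=O(1/\varepsilon)$. Conversely, take $T=1$, a single real amplitude $d_1$, and $w(0)=r(0)/\varepsilon$. Then (1) forces $\tau\ge2/\eta$. This recovers the classical order

$$\tau_{\rm kn}(\varepsilon)=\Theta(\varepsilon^{-1}). \tag{14}$$

### B. Parameter Adaptation Algorithm

When $G$ is unknown, the first term on the right of (13) has to be controlled for all $G$ at once. The algorithm does this in two ways. It keeps the correlation $\sum y\theta^T$ small. It also ensures that $\sum y$ can be large only if the error energy is large or $\theta$ varies widely, and the latter makes the negative term in (13) large.

The design parameters are $0<\mu\le1$ and $A\ge1$. Time is divided into consecutive stages $I_0,I_1,\dots$ with scales $E_0,E_1,\dots$. Write $\|y\|_I^2=\sum_{k\in I}|y(k)|^2$.

**Initial stage.** Stage $0$ has $E_0=0$ and $\theta=0$. Its last sample is the first $k$ with $y(k)\ne0$.

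**Update rule.** Each stage $b\ge1$ begins with
$$E_b=2\max\{E_{b-1},\|y\|_{I_{b-1}}\},\qquad P=I\in\mathbb R^{D\times D},\qquad\psi=0\in\mathbb R^D.$$
During the stage,

$$\theta(k)=\mu E_b\,\psi(k),\qquad\xi(k)=\frac{y(k)}{E_b},\qquad
\begin{bmatrix}P(k+1)\\ \psi(k+1)^T\end{bmatrix}=\exp\begin{bmatrix}0&\xi(k)\\-\xi(k)^T&0\end{bmatrix}\begin{bmatrix}P(k)\\ \psi(k)^T\end{bmatrix}. \tag{15}$$

**Stopping rule.** The last sample of the stage is the first $k$ for which

$$\sum|\xi|^2\ge1\qquad\text{or}\qquad\min_{c\in\mathbb R^D}\sum|\psi-c|^2\ge\frac A\mu. \tag{16}$$

Both sums run over the samples of the stage up to and including $k$, and both tests can be evaluated recursively. A stage may last forever.

To first order, (15) is the LMS law with $G$ replaced by $P$, while $P$ accumulates the correlation between $y$ and $\theta$. The recursion is the kinematics of a rolling sphere [24], and the stages are a form of the doubling trick [25].

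**Lemma 4.** *Consider an initial segment of a stage $b\ge1$ on which $\sum|\xi|^2\le1$. With all sums over this segment, and for every $c$ with $|c|\le1$,*
$$\Big\|\sum\xi\psi^T\Big\|\le\frac52,\qquad\Big|\sum\xi\Big|\le C\big(1+\sqrt V\big),\qquad\text{where }V=\sum|\psi-c|^2 .$$

*Proof.* The exponent in (15) is a skew matrix $\Xi$ of norm $|\xi|$. Thus $\mathrm e^\Xi$ is orthogonal, $\|\mathrm e^\Xi-I\|\le|\xi|$, and $\|\mathrm e^\Xi-I-\Xi\|\le|\xi|^2/2$. It follows that $P^TP+\psi\psi^T=I$ throughout the stage. In particular $\|P\|\le1$ and $|\psi|\le1$. The increments of $P$ and $\psi$ have norm at most $|\xi|$, and

$$P(k+1)-P(k)=\xi\psi^T+O(|\xi|^2),\qquad\psi(k+1)-\psi(k)=-P^T\xi+O(|\xi|^2), \tag{17}$$

with remainders of norm at most $|\xi|^2/2$. Summing the first relation proves the first claim.

If $|c|\ge\frac12$, the second claim follows from the Cauchy–Schwarz inequality and
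$$\Big(\sum\xi\Big)c^T=\sum\xi\psi^T-\sum\xi(\psi-c)^T.$$

If $|c|<\frac12$, let $Q=(I-cc^T)^{-1}$, so that $\|Q\|\le\frac43$. The matrix $PQ^{1/2}$ is square, and therefore
$$\|PQP^T-I\|=\|Q^{1/2}P^TPQ^{1/2}-I\|=\|Q^{1/2}(cc^T-\psi\psi^T)Q^{1/2}\|\le2|\psi-c| .$$
The vector $Z=PQ(\psi-c)$ has norm at most $2$. By (17) and the last display,
$$Z(k+1)-Z(k)=-\xi+O\big(|\xi||\psi-c|+|\xi|^2\big).$$
Summation and the Cauchy–Schwarz inequality complete the proof. ∎

### C. Closed-Loop Analysis

**Theorem 2.** *There are constants $A$, $\mu_0$ and $C$, depending only on $p$, $L$, $\kappa$ and the frequencies, with the following property. For $0<\varepsilon\le1$, the controller (15)–(16) with $\mu=\mu_0\eta$ satisfies*
$$\|e\|_T^2+\frac\alpha2\|\theta-\theta^\star\|_T^2\le(1+\varepsilon)\|w\|_T^2+\frac C{\varepsilon^2}|d|^2$$
*for all $T$, $w$, $d$ and $R\in\mathscr R$. In particular, $\theta(k)\to\theta^\star$ whenever $w\in\ell_2$.*

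*Proof.* Until they are chosen at the end, $A$ and $\mu$ do not enter any constant. Fix $T$, truncate the stages to $[0,T)$, and let $B$ be the stage containing $T-1$. Put
$$H_b=\max\{E_b,\|y\|_{I_b}\},\qquad H=H_B.$$
Since $H_{b+1}\ge E_{b+1}=2H_b$, we have $\sum_bH_b\le2H$, $\sum_bH_b^2\le2H^2$ and $\|e\|_T\le\|y\|_T\le2H$.

Let $b\ge1$, and remove the last sample from $I_b$. Neither test in (16) holds on the remaining segment. If that segment is nonempty, apply Lemma 4 with $c$ equal to the mean of $\psi$, so that $V<A/\mu$. The removed sample has $|y|\le H_b$ and $|\theta|\le\mu E_b$. Therefore
$$\Big\|\sum_{I_b}y\theta^T\Big\|\le C\mu H_b^2,\qquad\Big|\sum_{I_b}y\Big|\le C\sqrt{A/\mu}\,H_b .$$
These bounds also hold for $b=0$, where $\theta=0$ and at most one $y(k)$ is nonzero. Summing over the stages and using $\|G\|\le1$ gives
$$\sum_{k<T}y^TG(\theta-\theta^\star)\le C\mu H^2+C\sqrt{A/\mu}\,H|d|\le C\mu H^2+CA\mu^{-2}|d|^2 .$$

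The squared increments of $\theta$ inside stage $b$ sum to at most $\mu^2E_b^2$. The reset after that stage contributes at most $\mu^2E_b^2$ more. Thus $\|\Delta\theta\|_T\le2\mu H$. Lemma 3 now provides a constant $C_1\ge1$ such that

$$\|e\|_T^2-\|w\|_T^2\le C_1\mu H^2-\alpha\|\theta-\theta^\star\|_T^2+C_1A\mu^{-2}|d|^2. \tag{18}$$

We claim that

$$\mu H^2\le4\mu\|y\|_T^2+\frac4A\|\theta-\theta^\star\|_T^2. \tag{19}$$

This is clear if $H=\|y\|_{I_B}$. Otherwise $B\ge1$ and $H=2H_{B-1}$, and (19) is again clear if $H_{B-1}=\|y\|_{I_{B-1}}$. In the remaining case, $\|y\|_{I_{B-1}}<E_{B-1}=H/2$. Then $B-1\ge1$, and stage $B-1$ was ended by the second test in (16). Consequently
$$\|\theta-\theta^\star\|_T^2\ge\mu^2E_{B-1}^2\,\frac A\mu=\frac{A\mu H^2}4,$$
which proves (19).

Choose $A=8C_1/\alpha$ and $\mu=\eta/(8nC_1)$. Substituting (19) into (18) yields
$$(1-\eta)\|e\|_T^2+\frac\alpha2\|\theta-\theta^\star\|_T^2\le\|w\|_T^2+C\eta^{-2}|d|^2 .$$
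Dividing by $1-\eta$ completes the proof. ∎

**Remark 2.** Theorem 2 uses no excitation signal, plant order or phase condition, and no bound on $d$ or $w$. It does not assert that $P$ converges to $G$.

## VI. Performance Limits

The lower bounds use only the plants $R=gQq^{-1}$, with $g\in[1/\kappa,1]$ and $Q$ real orthogonal. These belong to $\mathscr R$.

Let $v(k)=u(k-1)$, with $v(0)=0$. A controller determines $v(k)$ from $e(0),\dots,e(k-1)$. Every sequence $e$ is a closed-loop error for each of these plants, namely for the noise $w=e-gQv-r$. Hence (1) implies

$$(1-\eta)\|e\|_T^2\le\|e-gQv-r\|_T^2+\tau|d|^2\qquad\text{for all }e,\ d,\ g,\ Q,\ T. \tag{20}$$

### A. Arbitrary Controllers

**Theorem 3.** *For every $p$, $\tau_{\rm ad}(\varepsilon)\ge(\frac14-o(1))\,\varepsilon^{-2}$.*

*Proof.* Take $g=1$ and $Q=\pm I$. With $d=0$, (20) becomes
$$2|\langle e,v\rangle_T|\le B_T:=\eta\|e\|_T^2+\|v\|_T^2 .$$
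Fix $e(0),\dots,e(k-1)$, which determines $v(k)$. Continue with $e(k)=\pm v(k)/\eta$, using the sign of $\langle e,v\rangle_k$. The inequality at $T=k+1$ gives
$$\frac{2|v(k)|^2}\eta\le B_k+\frac{|v(k)|^2}\eta+|v(k)|^2,\qquad\text{that is,}\qquad|v(k)|^2\le\varepsilon B_k .$$
This conclusion involves only $e(0),\dots,e(k-1)$, so it holds along every sequence.

Now take $e=\phi d_0$, where $|d_0|=1$ and only one frequency is present. Then $|e(k)|^2\le2$, so $B_{k+1}\le(1+\varepsilon)B_k+2\varepsilon$. For $T=\lfloor1/\varepsilon\rfloor$ it follows that $B_T\le2((1+\varepsilon)^T-1)<4$. By (2), $U:=\|e\|_T^2=1/\varepsilon+O(1)$.

Apply (20) to this $e$ with $d=ad_0$ for a real number $a$, and average over $Q=\pm I$. We obtain
$$(1-\eta)U\le(1-a)^2U+\|v\|_T^2+\tau a^2,$$
or equivalently $2aU-a^2(U+\tau)\le B_T$. The choice $a=U/(U+\tau)$ gives $\tau\ge U^2/4-U$. ∎

### B. Linear Controllers with One Sensor

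On a horizon $T$, a linear controller gives $v=Ke$, where $K$ is a real, strictly block lower triangular matrix. Let $K_l$ be its $l$th block subdiagonal, and define
$$K(z)=\sum_{l=1}^{T-1}z^lK_l .$$
A $p\times p$ matrix is understood to act on each time sample. The next lemma holds for every $p$.

**Lemma 5.** *Suppose that a linear controller satisfies (1) for $d=0$. Then $\|K(z)\|$ is a continuous nondecreasing function of $|z|$ that vanishes at $0$. For $|z|\le1$ and every real orthogonal $Q$,*

$$\|QK(z)+K(z)^*Q^T\|\le m(\|K(z)\|). \tag{21}$$

*Proof.* Conjugation by the unitary matrix $\mathrm{diag}(\mathrm e^{jkt}I_p)_{k<T}$ fixes $Q$ and maps $K(z)$ to $K(\mathrm e^{jt}z)$. So $\|K(z)\|$ depends only on $|z|$. It is nondecreasing by the maximum principle.

Since $K(z)$ is strictly block lower triangular, $(I\mp gQK(z))^{-1}$ is a polynomial in $z$. By (20), its norm is at most $(1-\eta)^{-1/2}$ at $z=1$. The same bound holds on the unit circle by conjugation, and in the disc by the maximum principle. For a complex unit vector $x$, this gives
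$$2\,|\mathrm{Re}\,x^*QK(z)x|\le\eta/g+g\|K(z)\|^2.$$
Minimizing over $g$ proves (21). ∎

Thus $K(z)$ is nearly skew-Hermitian as long as it is small. Analyticity then forces its norm to grow very slowly with $|z|$.

**Theorem 4.** *Let $p=1$ and $0<\gamma<1$. For all sufficiently small $\varepsilon$, every linear controller that satisfies (1) for $d=0$ has*
$$\|K\|<\eta^{1/3}\qquad\text{on every horizon }T\le\mathrm e^{\gamma\Lambda}.$$
*Consequently, $\ln\tau_{\rm lin}(\varepsilon)\ge(1-o(1))\Lambda$.*

*Proof.* Put $x_*=\eta^{1/3}$ and $m_*=m(x_*)\le2\eta^{2/3}$. Suppose that $\|K\|\ge x_*$. We show that $\ln T\ge(1-o(1))\Lambda$, uniformly over controllers.

Choose $\rho\in(0,1]$ with $\|K(\rho)\|=x_*$. For $\mathrm{Re}\,s>0$ and $t\in\mathbb R$, define
$$\hat K(s)=K(\rho\,\mathrm e^{-s}),\qquad N(t)=\|\hat K(\mathrm e^{-t})\|,\qquad Y(t)=\max_{|x|=1}\big|\mathrm{Im}\,x^*\hat K(\mathrm e^{-t})x\big| .$$
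The function $N$ is nondecreasing and at most $x_*$. The quantity $Y$ is the norm of the skew-Hermitian part of $\hat K(\mathrm e^{-t})$. Hence (21) gives

$$N(t)\le Y(t)+m_*/2. \tag{22}$$

*Initial value.* For a unit vector $x$, the function $x^*K(\rho z)x$ vanishes at $z=0$. Its real part is at most $m_*/2$ in the unit disc. The Borel–Carathéodory inequality bounds its modulus by $m_*|z|/(1-|z|)$. Taking $z=1/\mathrm e$ gives $Y(0)\le m_*$.

*Final value.* The polynomial $K(z)$ has degree less than $T$. By the maximum principle applied outside a disc, $|z|^{-T}\|K(z)\|$ is nonincreasing in $|z|$. Therefore
$$N(\ln T)=\|K(\rho\,\mathrm e^{-1/T})\|\ge x_*/3 .$$

*Growth rate.* We use the Schwarz–Pick lemma for a half-plane and a strip. It states that if $\chi$ is analytic on $\mathrm{Re}\,s>\sigma_0$ and $|\mathrm{Re}\,\chi|\le h/2$ there, then
$$|\chi'(\sigma)|\le\frac h{\pi(\sigma-\sigma_0)}\qquad(\sigma>\sigma_0).$$
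Let $a=\ln(1/\eta)$. Apply this to $\chi(s)=x^*\hat K(s)x$ with $\sigma=\mathrm e^{-t}$ and $\sigma_0=\mathrm e^{-t-a}$. By Lemma 5, we may take $h=m(N(t+a))$. The resulting bound on $\frac d{dt}\chi(\mathrm e^{-t})$ does not depend on $x$. So $Y$ is Lipschitz, and for almost every $t$,

$$|Y'(t)|\le\frac{m(N(t+a))}{\pi(1-\eta)}\le m_*. \tag{23}$$

Put $\delta=(a+1)m_*$, which is $o(\sqrt\eta)$, and let $X=Y+\delta$. By (22) and (23), $N(t+a)\le X(t)$. Substituting this back into (23), we have
$$X'\le\frac{m(X)}{\pi(1-\eta)},\qquad X(0)\le2\delta,\qquad X(\ln T)\ge x_*/3 .$$
Integrating, and using $m(x)\ge\max\{\eta,x^2/\kappa\}$, gives
$$\ln T\ge\pi(1-\eta)\int_{2\delta}^{x_*/3}\frac{dx}{m(x)}\ge(1-\eta)\Big(\Lambda-\frac{2\pi\delta}\eta-\frac{3\pi\kappa}{x_*}\Big)=(1-o(1))\Lambda .$$
This proves the first assertion.

For the second, take $T=\lfloor\mathrm e^{\gamma\Lambda}\rfloor$, $R=q^{-1}$, $w=0$ and $|d|=1$. Then $r=(I-K)e$, and (1) and (2) give
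$$\tau\ge\|e\|_T^2\ge\frac{\|r\|_T^2}{(1+\eta^{1/3})^2}\ge\frac T2$$
for small $\varepsilon$. Since $\gamma<1$ is arbitrary, the result follows. ∎

### C. Linear Controllers with Several Sensors

The design of Section IV made the loop skew-symmetric for all plants at once. With several sensors, this is impossible even approximately.

**Theorem 5.** *Let $p\ge2$ and $\varepsilon<1/255$. Every linear controller that satisfies (1) for $d=0$ has $\|K\|<1/16$ on every horizon. Consequently, $\tau_{\rm lin}(\varepsilon)=\infty$.*

*Proof.* Fix $\rho\in[0,1]$ and put $b=\eta+\|K(\rho)\|^2$. By Lemma 5,
$$\|QK(\rho)+K(\rho)^TQ^T\|\le b$$
for every orthogonal $Q$. By convexity, this holds for every real $Q$ with $\|Q\|\le1$.

Let $\Pi$ be an orthogonal projection of even rank in $\mathbb R^p$. On its range, let $X$ and $Z$ be direct sums of copies of $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ respectively, and extend both by zero. They are symmetric, with $X^2=Z^2=\Pi$ and $XZ=-ZX$.

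Put $\tilde K=\Pi K(\rho)\Pi$ and $H_Q=Q\tilde K+\tilde K^TQ^T$. For $Q\in\{\Pi,X,Z,XZ\}$, the matrix $H_Q$ is a compression of the matrix bounded above, so $\|H_Q\|\le b$. Direct expansion gives
$$XH_Z-XH_\Pi Z+H_XZ+H_{XZ}=2XZ\tilde K .$$
Hence $\|\Pi K(\rho)\Pi\|\le2b$.

If $p$ is even, take $\Pi=I$. If $p$ is odd, let $\Pi_a$ be the projection that deletes the $a$th coordinate. Then
$$\sum_{a=1}^p\Pi_aK(\rho)\Pi_a=(p-2)K(\rho)+K_{\rm diag},$$
where $K_{\rm diag}$ keeps only the entries that connect each sensor to the actuator with the same index. Each of its $p$ blocks is a compression of some $\Pi_aK(\rho)\Pi_a$, so $\|K_{\rm diag}\|\le2b$. Thus $\|K(\rho)\|\le2b(p+1)/(p-2)\le8b$.

In both cases,
$$\|K(\rho)\|\le8\big(\eta+\|K(\rho)\|^2\big).$$
Since $\eta<1/256$, this excludes the value $\|K(\rho)\|=1/16$. By continuity from $K(0)=0$, we get $\|K\|<1/16$.

For $R=q^{-1}I$, $w=0$ and $d\ne0$, it follows that $\|e\|_T\ge\frac{16}{17}\|r\|_T\to\infty$. So no finite $\tau$ satisfies (1). ∎

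Combining (3), (14) and Theorems 1–5 gives the result announced in Section I.

**Theorem 6.** *Fix $p\ge1$, $L\ge1$, $\kappa\ge1$ and the frequencies. As $\varepsilon\to0$,*
$$\tau_{\rm kn}(\varepsilon)=\Theta(\varepsilon^{-1}),\qquad\tau_{\rm ad}(\varepsilon)=\Theta(\varepsilon^{-2}).$$
*If $p=1$, then*
$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,\ln\tau_{\rm lin}(\varepsilon)=\frac\pi2(\pi+\ln\kappa).$$
*If $p\ge2$, then $\tau_{\rm lin}(\varepsilon)=\infty$ for all $\varepsilon<1/255$.*

**Remark 3.** The linear exponent does not depend on $n$, $L$ or the frequencies. Its lower bound uses only the plants $\pm gq^{-1}$. At this scale, an unknown sign and gain are therefore as costly as an unknown plant of arbitrary order.

## VII. Conclusion

We studied the rejection of known-frequency sinusoids through unknown stable square plants, with noise energy amplified by at most $1+\varepsilon$. For unrestricted deterministic controllers, the lack of a model raises the optimal transient energy from order $\varepsilon^{-1}$ to order $\varepsilon^{-2}$. A fixed linear controller suffices with one sensor, at a cost that is exponential in $\varepsilon^{-1/2}$ with an explicit constant. With several sensors and small $\varepsilon$, no linear controller suffices.

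The results are asymptotic in $\varepsilon$, and the controllers have not been tuned or tested experimentally. Open questions include the smallest noise gain that linear controllers can attain with $p\ge2$ sensors, the leading constant of $\tau_{\rm ad}$, and the corresponding limits for non-square plants such as dual-stage servos.
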